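\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\tX}{\tilde{\bm{X}}}
\newcommand{\pto}{\overset{\mathrm{p}}{\longrightarrow}}

\begin{document}

\title{An elementary proof of the asymptotics of binary regression
based on support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponentiating and normalizing the loss of the support vector machine (SVM)
gives a regression model for binary responses, whose log-likelihood is neither
concave nor differentiable. Nguyen and Fryer obtained existence, consistency,
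and asymptotic normality results for its maximum likelihood estimator (MLE)
from the general theory of extremum estimators. We give a short and direct
proof of all three results, starting from the fact that the log-odds of the
model are piecewise linear. The proof needs no uniform law of large numbers
and no theorem on extremum estimators. It covers fixed and random covariates,
allows misspecification, and yields consistency almost surely.
\end{abstract}

\section{Introduction}

Let $(\bm{X}_i,Y_i)$, $i\in\mathbb{N}$, be independent observations, each made
up of covariates $\bm{X}_i\in\mathbb{X}\subseteq\mathbb{R}^d$ and a response
$Y_i\in\{-1,1\}$. Write $\tx^\top=(1,\bm{x}^\top)$ and $[t]_+=\max\{t,0\}$, and
let $\bt^\top=(\alpha,\bm{\beta}^\top)$ range over $\mathbb{R}^{d+1}$.

The linear support vector machine (SVM) of \citet{cortes} selects $\bt$ by
minimizing a penalized average of the losses $[1-Y_i\tX_i^\top\bt]_+$. In
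\citet{polson}, these losses were used to define a pseudo-likelihood. Its
normalized form is the probability model
\begin{equation}
f(y|\bm{x};\bt)=
\frac{\exp(-[1-y\tx^\top\bt]_+)}
{\exp(-[1-\tx^\top\bt]_+)+\exp(-[1+\tx^\top\bt]_+)},
\label{eq:model}
\end{equation}
which has the log-likelihood
\[
l_n(\bt)=\frac1n\sum_{i=1}^n m_i(\bt),\qquad
m_i(\bt)=\log f(Y_i|\bm{X}_i;\bt).
\]

The main result of \citet{nf} concerns the maximum likelihood estimator (MLE)
of this model, and it has three parts (their Propositions 1--3). The expected
log-likelihood attains its maximum, each of its strict local maxima is
consistently estimated by local maxima of $l_n$, and consistent local maxima
are asymptotically normal under a smoothness condition. Beyond the law of
large numbers, their proof invokes six results: a lemma on coercive
compositions \citep{calatroni}, a Lipschitz criterion for piecewise
differentiable functions \citep{scholtes}, a generic uniform law of large
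numbers \citep{newey}, a consistency theorem for non-smooth extremum
estimators \citep{nm}, and Theorems 4.1.3 and 4.1.4 of \citet{amemiya}.

We know of no other proof for model (\ref{eq:model}), and the usual shortcuts
do not supply one. Convexity shortens the theory of logistic regression
\citep{hp} and of the SVM itself \citep{koo,chang}, but $-l_n$ need not be
convex. The classical results for logit and generalized linear models
\citep{gm,fk} concern smooth links. The general normality theorem for
Lipschitz criteria \citep[Thm.~5.23]{vdv} rests on empirical process theory.

In this paper we prove the three propositions without any of the six results
above. Existence follows from a lower bound by a norm. Consistency follows by
comparing $l_n$ at two points. For normality, we observe that the smoothness
condition makes the model exactly a logistic regression with offsets near the
target. The likelihood equation can then be solved directly, and the Hessian
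has to be averaged at one point only.

The ingredients have earlier sources. The logistic form of (\ref{eq:model})
goes back to \citet{sollich}, and its log-odds function also appears in
\citet[Sec.~2]{huang}. The compactness argument for consistency is in the
tradition of \citet{wald} and \citet{jennrich}, and the linearization of the
likelihood equation is that of \citet{cramer}. Our contribution is to show
that these devices, in their most elementary forms, give the entire result.

Section 2 contains the complete proof. Section 3, on which that proof does not
depend, compares the hypotheses with those of \citet{nf} and discusses the
global maximizer of $l_n$.

\section{The maximum likelihood estimator}

Put $\bar l_n=\E\,l_n$. We do not assume that (\ref{eq:model}) generates the
data, nor that the observations are identically distributed. Two settings are
therefore covered at once.
\begin{itemize}
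\item \emph{Fixed covariates.} Each $\bm{X}_i=\bm{x}_i$ is constant, as
happens upon conditioning on the covariates. Then $\bar l_n$ is the expected
conditional log-likelihood of \citet{nf}.
\item \emph{Random covariates.} The observations are independent and
identically distributed (IID). Then $\bar l_n=\bar l$ does not depend on $n$.
\end{itemize}

We use two classical facts about independent random vectors $\bm{\xi}_i$ that
are bounded by a common constant. The law of large numbers (LLN;
\citealp[Cor.~3.9]{white}) states that
$n^{-1}\sum_{i=1}^n(\bm{\xi}_i-\E\bm{\xi}_i)\to\mathbf{0}$ almost surely. The
central limit theorem (CLT; \citealp[Prop.~2.27]{vdv}) states that
$n^{-1/2}\sum_{i=1}^n(\bm{\xi}_i-\E\bm{\xi}_i)$ converges in law to
$\mathrm{N}(\mathbf{0},\bm{\Sigma})$ if
$n^{-1}\sum_{i=1}^n\mathrm{cov}(\bm{\xi}_i)\to\bm{\Sigma}$.

Let $\bW_i=Y_i\tX_i$ and $\sigma(t)=1/(1+e^{-t})$. Dividing the top and bottom
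of (\ref{eq:model}) by the numerator gives
\begin{equation}
m_i(\bt)=\log\sigma\bigl(\psi(\bW_i^\top\bt)\bigr),
\label{eq:logit}
\end{equation}
where
\[
\psi(t)=[1+t]_+-[1-t]_+=
\begin{cases}
t-1, & t\le-1,\\
2t, & |t|\le1,\\
t+1, & t\ge1.
\end{cases}
\]
Note that $(\log\sigma)'(t)=\sigma(-t)\in(0,1)$ and that
$|\sigma'|,|\sigma''|\le1$.

\subsection{Existence}\label{sec:exist}

Let the covariates be fixed, with $p_i=\Pr(Y_i=1)\in(0,1)$. Since
$\sigma(t)\le\min\{1,e^t\}$, and $\psi(t)\le t$ for $t\le0$, we have
\begin{equation}
-m_i(\bt)\ge[-\bW_i^\top\bt]_+.
\label{eq:lower}
\end{equation}
Taking expectations,
\[
-\bar l_n(\bt)\ge\frac1n\sum_{i=1}^n\min\{p_i,1-p_i\}\,|\tx_i^\top\bt|.
\]
If $\tx_1,\dots,\tx_n$ span $\mathbb{R}^{d+1}$, then the right-hand side is a
norm in $\bt$, so it is at least $c\|\bt\|$ for some $c>0$. Thus
$\bar l_n(\bt)\le-1<-\log2=\bar l_n(\mathbf{0})$ whenever $\|\bt\|\ge1/c$. As
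$\bar l_n$ is continuous, this proves the following, with $\mathbb{S}$ the
closed ball of radius $1/c$ about $\mathbf{0}$.

\begin{prop}\label{prop:exist}
Let the covariates be fixed, let $p_1,\dots,p_n\in(0,1)$, and suppose that
$\tx_1,\dots,\tx_n$ span $\mathbb{R}^{d+1}$. Then $-\bar l_n(\bt)\to\infty$ as
$\|\bt\|\to\infty$. The function $\bar l_n$ attains its maximum, and all of its
global maximizers lie in the interior of a compact set $\mathbb{S}$.
\end{prop}

The spanning condition is equivalent to the null space condition of
\citet{nf}. They take $p_i=f(1|\bm{x}_i;\bt_0)$, which always lies in $(0,1)$.

\subsection{Consistency}\label{sec:cons}

From now on let $\mathbb{X}$ be compact, so that $\|\bW_i\|\le R$ for a
constant $R$. By (\ref{eq:logit}), each $m_i$ is $2R$-Lipschitz, and hence so
are $l_n$ and $\bar l_n$. Let $\mathbb{S}$ be any compact set, and suppose that
$\bt_0\in\mathrm{int}(\mathbb{S})$ is a strict local maximum of $\bar l_n$ in
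the limit. By this we mean that, for some closed ball $\mathbb{K}$ about
$\bt_0$,
\begin{equation}
\limsup_{n\to\infty}\,\bigl[\bar l_n(\bt)-\bar l_n(\bt_0)\bigr]<0
\quad\text{for each }\bt\in\mathbb{K}\setminus\{\bt_0\}.
\label{eq:strict}
\end{equation}
We may shrink the ball so that $\mathbb{K}\subset\mathrm{int}(\mathbb{S})$.

By the LLN, almost surely $l_n(\bt)-\bar l_n(\bt)\to0$ at every rational
$\bt$, and hence at every $\bt$ by the Lipschitz bound. Fix such an outcome,
and let $\bt_n$ be any maximizer of $l_n$ over $\mathbb{K}$. If a subsequence
of $\bt_n$ converges to $\bm{\vartheta}$, then along that subsequence
\begin{align*}
0\le l_n(\bt_n)-l_n(\bt_0)
&\le l_n(\bm{\vartheta})-l_n(\bt_0)+2R\|\bt_n-\bm{\vartheta}\|\\
&=\bar l_n(\bm{\vartheta})-\bar l_n(\bt_0)+o(1),
\end{align*}
and (\ref{eq:strict}) forces $\bm{\vartheta}=\bt_0$. Since $\mathbb{K}$ is
compact, $\bt_n\to\bt_0$. For large $n$, the point $\bt_n$ is therefore
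interior to $\mathbb{K}$, and so is a local maximum of $l_n$. This proves the
second result.

\begin{prop}\label{prop:cons}
Let $\mathbb{X}$ and $\mathbb{S}$ be compact, and let $\mathbb{S}_n$ be the set
of local maxima of $l_n$ in $\mathrm{int}(\mathbb{S})$. If
$\bt_0\in\mathrm{int}(\mathbb{S})$ satisfies (\ref{eq:strict}), then
$\inf_{\bt\in\mathbb{S}_n}\|\bt-\bt_0\|\to0$ almost surely, and hence in
probability.
\end{prop}

\citet{nf} assume a strict local maximum of the expected conditional
log-likelihood, which they treat as the limit of $l_n$ (their equation (9)).
When $\bar l_n$ has a limit, (\ref{eq:strict}) says exactly that this limit has
a strict local maximum at $\bt_0$. Remark \ref{rem:finite} shows that their
hypothesis also implies (\ref{eq:strict}) if it is read at finite $n$ under
their IID sampling.

\subsection{Asymptotic normality}

Suppose that $\bt_0$ is a local maximum of $\bar l_n$ for all large $n$, and
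that it has an open convex neighborhood $\mathbb{U}$ on which every $m_i$ is
almost surely differentiable. Then $\bW_i^\top\bt\ne\pm1$ on $\mathbb{U}$, since
otherwise (\ref{eq:logit}) would have unequal one-sided derivatives in the
intercept $\alpha$. The interval $\{\bW_i^\top\bt:\bt\in\mathbb{U}\}$ thus lies
within one linear piece of $\psi$, so that
\[
m_i(\bt_0+\bu)=\log\sigma(a_i+\bV_i^\top\bu)
\quad\text{for }\bt_0+\bu\in\mathbb{U},
\]
where $a_i=\psi(\bW_i^\top\bt_0)$, $\bV_i=\psi'(\bW_i^\top\bt_0)\bW_i$, and
$\|\bV_i\|\le2R$. The gradient and Hessian of $m_i$ at $\bt_0$ are
\[
\bm{s}_i=\sigma(-a_i)\bV_i
\quad\text{and}\quad
\mathbf{H}_i=-\sigma'(-a_i)\bV_i\bV_i^\top,
\]
and both are bounded uniformly in $i$. Assume that the limits
\begin{equation}
\mathbf{A}=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\E\,\mathbf{H}_i
\quad\text{and}\quad
\mathbf{B}=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\E[\bm{s}_i\bm{s}_i^\top]
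\label{eq:AB}
\end{equation}
exist, and that $\mathbf{A}$ is non-singular.

The Lipschitz bound lets us differentiate under the expectation, which gives
$\sum_{i=1}^n\E\bm{s}_i=n\nabla\bar l_n(\bt_0)=\mathbf{0}$ for all large $n$.
Taking differences, $\E\bm{s}_i=\mathbf{0}$ for all large $i$. Hence
$n^{-1}\sum_{i=1}^n\mathrm{cov}(\bm{s}_i)\to\mathbf{B}$, and by the CLT,
$n^{-1/2}\sum_{i=1}^n\bm{s}_i$ converges in law to
$\mathrm{N}(\mathbf{0},\mathbf{B})$.

Now let $\hat\bt_n\in\mathbb{S}_n$ with probability tending to one, and let
$\bu_n=\hat\bt_n-\bt_0\pto\mathbf{0}$. With probability tending to one,
$\hat\bt_n$ is a local maximum inside $\mathbb{U}$, and then
\[
\mathbf{0}=\nabla l_n(\hat\bt_n)
=\frac1n\sum_{i=1}^n\sigma(-a_i-\bV_i^\top\bu_n)\bV_i
=\frac1n\sum_{i=1}^n\bm{s}_i+\mathbf{M}_n\bu_n,
\]
where
\[
\mathbf{M}_n=-\frac1n\sum_{i=1}^n\bV_i\bV_i^\top
\int_0^1\sigma'(-a_i-t\bV_i^\top\bu_n)\,\mathrm{d}t.
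\]
Since $|\sigma''|\le1$, the matrix $\mathbf{M}_n$ is within $(2R)^3\|\bu_n\|$ of
$n^{-1}\sum_{i=1}^n\mathbf{H}_i$ in operator norm, so
$\mathbf{M}_n\pto\mathbf{A}$ by the LLN. Therefore
\[
\sqrt n\,\bu_n=-\mathbf{M}_n^{-1}\,n^{-1/2}\sum_{i=1}^n\bm{s}_i
\]
with probability tending to one. Slutsky's lemma completes the proof of the
last result.

\begin{prop}\label{prop:norm}
Let $\mathbb{X}$ and $\mathbb{S}$ be compact, and let $\bt_0$ be a local
maximum of $\bar l_n$ for all large $n$. Suppose that the functions
$\log f(Y_i|\bm{X}_i;\cdot)$ are almost surely differentiable on a common open
convex neighborhood of $\bt_0$, and that the limits (\ref{eq:AB}) exist, with
$\mathbf{A}$ non-singular. If $\Pr(\hat\bt_n\in\mathbb{S}_n)\to1$ and
$\hat\bt_n\pto\bt_0$, then $\sqrt n(\hat\bt_n-\bt_0)$ converges in law to
$\mathrm{N}(\mathbf{0},\mathbf{A}^{-1}\mathbf{B}\mathbf{A}^{-1})$.
\end{prop}

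With fixed covariates, this is Proposition 3 of \citet{nf}. Their displays for
$\mathbf{A}$ and $\mathbf{B}$ print $f$ where $\log f$ is meant, as their
estimators (12) and (13) show. With random covariates, $\bt_0$ need only be a
local maximum of the limit $\bar l$, which is the usual formulation under
misspecification. In that case the limits (\ref{eq:AB}) exist automatically,
and by the LLN they agree almost surely with their conditional versions.

\section{Concluding remarks}

\begin{rem}\label{rem:finite}
We check that nothing is lost by stating (\ref{eq:strict}) in the limit. Let
the observations be IID copies of $(\bm{X},Y)$, as in \citet{nf}, with
$\mathbb{X}$ compact. Suppose that $q_n=\E[l_n|\bm{X}_1,\dots,\bm{X}_n]$ has a
strict local maximum at $\bt_0$, with probability tending to one. We claim that
$\bar l$ has one there as well. Almost surely $q_n\to\bar l$ at every point, by
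the argument of Section \ref{sec:cons}. The claim therefore gives
(\ref{eq:strict}), both for random covariates and conditionally on almost every
covariate sequence.

To prove the claim, put $r=\Pr(Y=1|\bm{X})-f(1|\bm{X};\bt_0)$ and
\[
\Delta(\bu)=\psi\bigl(\tX^\top(\bt_0+\bu)\bigr)-\psi(\tX^\top\bt_0),
\qquad F(\bu)=\E[r\Delta(\bu)].
\]
In terms of $\eta=\psi(\tX^\top\bt)$, the conditional mean of
$\log f(Y|\bm{X};\bt)$ is $\Pr(Y=1|\bm{X})\eta-\log(1+e^\eta)$. This is strictly
concave in $\eta$, with slope $r$ when $\bt=\bt_0$. For $\bu\ne\mathbf{0}$ we
have $\Pr(\tX^\top\bu\ne0)>0$, since $q_n$ would otherwise be constant along
$\bu$. The tangent line inequality thus gives
\begin{equation}
\bar l(\bt_0+\bu)-\bar l(\bt_0)<F(\bu)\quad\text{for }\bu\ne\mathbf{0},
\label{eq:tangent}
\end{equation}
and it suffices to show that $F\le0$ near $\mathbf{0}$. We have
$F(\mathbf{0})=0$, and $F$ is invariant under translation by the subspace
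$\mathbb{V}=\{\bm{v}:r\tX^\top\bm{v}=0\text{ almost surely}\}$. So we need only
consider directions in $\mathbb{V}^\perp$.

For a unit vector $\bu\in\mathbb{V}^\perp$, let
$D(\bu)=r\lim_{t\downarrow0}\Delta(t\bu)/t$. This variable is bounded, and it is
not almost surely zero, because $|D(\bu)|\ge|r\tX^\top\bu|$. The one-sided
derivative of $q_n$ at $\bt_0$ along $\bu$ is an average of $n$ IID copies of
$D(\bu)$, and it is non-positive with probability tending to one. That
probability would tend to $0$ by the LLN if $\E D(\bu)>0$, and to $1/2$ by the
CLT if $\E D(\bu)=0$. Hence $F(t\bu)/t\to\E D(\bu)<0$ as $t\downarrow0$. The
functions $\bu\mapsto F(t\bu)/t$ are all $2R$-Lipschitz, so they converge
uniformly on the unit sphere of $\mathbb{V}^\perp$, to a continuous negative
limit. The claim follows.

For an arbitrary deterministic sequence of covariates, a strict maximum at each
finite $n$ is not enough for consistency. Take $d=1$, $x_1=1$, $x_i=0$ for
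$i\ge2$, and $p_i=1/2$. Then $\mathbf{0}$ is the unique maximizer of $\bar l_n$
for every $n\ge2$, yet $l_n$ is strictly monotone in $\beta$, so that
$\mathbb{S}_n$ is empty.
\end{rem}

\begin{rem}
Proposition \ref{prop:exist} concerns $\bar l_n$. After their version of it,
\citet{nf} state that $l_n$ itself has a maximizer when the $\tx_i$ span
$\mathbb{R}^{d+1}$ and both responses occur. This requires a further condition.
For the two observations $(x,y)=(-1,-1)$ and $(1,1)$, the function $l_2$ is
negative, and it tends to $0$ when $\alpha=0$ and $\beta\to\infty$.

The right condition is the overlap condition that is familiar from logistic
regression \citep{silvapulle,albert}. Let
$N_n(\bt)=n^{-1}\sum_{i=1}^n[-\bW_i^\top\bt]_+$, and let $c_n$ be its minimum on
the unit sphere. By (\ref{eq:lower}), $-l_n(\bt)\ge c_n\|\bt\|$. If $c_n>0$,
then maximizers of $l_n$ exist and have norm below $1/c_n$, as in Section
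\ref{sec:exist}. If $c_n=0$ and the $\tx_i$ span, then some $\bu$ has
$\bW_i^\top\bu\ge0$ for all $i\le n$, with at least one strict inequality. Then
$l_n$ increases strictly along $\bu$, and it has no maximizer.

Now let the data be IID, with $\mathbb{X}$ compact, $\E[\tX\tX^\top]$
non-singular, and $0<\Pr(Y=1|\bm{X})<1$. Almost surely, the $R$-Lipschitz
functions $N_n$ converge to $\E N_1>0$ on the unit sphere, pointwise and hence
uniformly. So, for large $n$, global maximizers of $l_n$ exist and lie in a
fixed ball. Suppose that $\bt_0$ is the unique global maximizer of $\bar l$,
which holds by (\ref{eq:tangent}) with $r=0$ if it is the true parameter. The
argument of Section \ref{sec:cons}, with $\mathbb{K}$ containing that ball,
then shows that the global MLE converges to $\bt_0$ almost surely.
\end{rem}

\begin{rem}
For fixed covariates in a compact set, the differentiability hypothesis of
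Proposition \ref{prop:norm} holds if and only if the numbers $\tx_i^\top\bt_0$
are bounded away from $\pm1$. It then implies differentiability of every order,
and so it is equivalent to the hypothesis of three derivatives in \citet{nf}.
Like theirs, our normality result does not cover covariates that accumulate on
the margins $\tx^\top\bt_0=\pm1$. Propositions \ref{prop:exist} and
\ref{prop:cons} have no such restriction.
\end{rem}

\end{document}
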